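# Replica Symmetry of the Mismatched Posterior in the High-dimensional Gaussian Labeled-unlabeled Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian semi-supervised classification needs a prior, and a prior of the wrong strength can make the posterior glassy. We ask how much regularization or labeled data rules this out, however many unlabeled points are added. Consider a balanced two-class Gaussian mixture with unit noise, true prior precision $\lambda_0$, assumed precision $\lambda$, and $\alpha_l>0$ labeled and $\alpha_u$ unlabeled samples per dimension. We prove that the posterior is replica symmetric whenever $\lambda+\alpha_l>\lambda_0$. The same holds for every $\lambda>0$ once $\lambda+\alpha_l+\alpha_u>\lambda_0(1+\lambda_0)$. In both regions the overlaps concentrate, and the unique state evolution fixed point with positive overlap gives the exact free energy, estimation error and prediction error. The proof uses neither the Nishimori identities nor log-concavity nor a high-temperature assumption. It shows that the stability of the posterior along the signal controls every level of a possible replica symmetry breaking hierarchy.

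**Keywords:** Statistical inference, Replica symmetry, Model mismatch, Semi-supervised learning

## 1 Introduction

The Gaussian mixture model is a basic test case for semi-supervised learning. When the statistician knows the prior on the cluster center, the high-dimensional posterior is well understood [1, 2]. In practice the prior precision $\lambda$ differs from the true value $\lambda_0$. The identities that protect Bayes-optimal inference from replica symmetry breaking (RSB) are then lost.

Gu and Obuchi [3] studied this mismatch through approximate message passing (AMP) and state evolution (SE). With $\lambda_0=1$ and no labels, they found numerically that the SE fixed point becomes unstable at some sample sizes for $\lambda=0.5$ and $0.8$, but not for $\lambda=1.2$ and $1.5$. Separately, they saw that labels shrink the unstable region.

These observations suggest a question. Is there an explicit amount of regularization and labeled data that keeps the posterior itself replica symmetric at every unlabeled sample size? A linear stability calculation cannot settle this, since it does not detect a discontinuous transition to a glassy state.

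We show that the answer is yes, and that one label per dimension can replace one unit of prior precision. Section 2 reviews earlier work and summarizes the results. Section 3 sets up the model. Section 4 states and proves the main theorem, using auxiliary results from the appendix. Section 5 concludes.

## 2 Related work and main results

### 2.1 Related work

For $\lambda=\lambda_0$, Tanaka [1] computed the labeled-unlabeled problem by the replica method, and Lelarge and Miolane [2] treated it rigorously. Away from this line, the predictions of [3] are heuristic.

Rigorous results on related mismatched models rely on structure that is absent here.

- Gaussian priors on both factors of a rank-one signal allow the use of spherical integrals [4]. Our hidden labels are binary.
- Log-concave Gibbs measures are replica symmetric [5]. Our posterior is not log-concave when $\alpha_u$ is large.
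- Hopfield-type models are understood at sufficiently high temperature [6, 7]. Our region reaches arbitrarily low noise and arbitrarily large sample ratios.
- Symmetric rank-one models have a Parisi formula [8, 9]. That formula also underlies the recent analysis of the Sherrington–Kirkpatrick (SK) model in a field [10]. It needs a convex covariance, whereas our model is bipartite.

For non-convex spin glasses, Mourrat [11] proved a one-sided bound on the free energy. Chen and Mourrat [12] related its limits to critical points of an infinite-dimensional functional. For non-convex point estimation, Vilucchio et al. [13] proved the replica formula under a stability hypothesis. We know of no earlier proof of replica symmetry for the present posterior at all sample sizes with $\lambda\ne\lambda_0$.

Our tools are the Ghirlanda–Guerra (GG) identities, ultrametricity and cavity computations on Ruelle cascades, used as in [12, 14]. We also use standard properties of the Parisi equation [15, 16]. The intermediate inequality $\alpha_u\chi^2T<1$ below is the analogue of the condition of Brennecke and Yau [17] for the SK model. The new step is to show that the planted signal forces this inequality on every solution of the cavity equations, including those with RSB.

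### 2.2 Main results

We prove replica symmetry and the SE predictions in an explicit region. It contains every $\lambda\ge\lambda_0$. It also contains every $\lambda>0$ as soon as $\alpha_l\ge\lambda_0$ or $\alpha_u\ge\lambda_0(1+\lambda_0)$. RSB is therefore confined to a bounded set in the $(\lambda+\alpha_l,\alpha_u)$ plane. We also show that, when labels are scarce, the threshold $\lambda_0$ cannot be lowered without meeting the instability of [3].

## 3 Formulation

### 3.1 Problem setting

Each sample is $x=yw_0/\sqrt N+\xi$, with $y$ uniform on $\{\pm1\}$ and $\xi\sim\mathcal N(0,I_N)$. A noise variance $\sigma^2$ is handled by replacing $\lambda,\lambda_0$ with $\lambda\sigma^2,\lambda_0\sigma^2$. The center $w_0$ is deterministic, with $|w_0|^2/N\to1/\lambda_0$. A center drawn from $\mathcal N(0,I_N/\lambda_0)$ is covered by conditioning.

We observe $M_l$ labeled and $M_u$ unlabeled samples, with $M_l/N\to\alpha_l$ and $M_u/N\to\alpha_u$. The assumed prior is $\mathcal N(0,I_N/\lambda)$.

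Put $m(w)=w\cdot w_0/N$. Multiplying each sample by its true label leaves the posterior unchanged. Its density is then proportional to $e^{H(w)}$, where

$$
H(w)=\sum_{\nu=1}^{M_u}\log\cosh\big(G_\nu\cdot w+m(w)\big)+\eta N m(w)+\sqrt a\,g\cdot w-\frac\kappa2|w|^2. \tag{1}
$$

Here $G$ has independent $\mathcal N(0,1/N)$ entries, and $g\sim\mathcal N(0,I_N)$ is independent of $G$. The parameters converge to

$$
\eta=a=\alpha_l,\qquad \kappa=\lambda+\alpha_l+\alpha_u. \tag{2}
$$

Let $Z=(2\pi)^{-N/2}\int e^{H}dw$ and $\varphi_N=N^{-1}\mathbb E\log Z$. Brackets $\langle\cdot\rangle$ denote averages over independent posterior samples $w^1,w^2,\dots$

In the proofs we vary $(\eta,a,\kappa)$ freely in the open set

$$
\mathcal O=\{\eta>0,\ 0<a<\kappa-\alpha_u\}\cap\big(\{\kappa-\alpha_u>\lambda_0\}\cup\{\kappa>\lambda_0(1+\lambda_0)\}\big).
$$

### 3.2 State evolution

Let $z\sim\mathcal N(0,1)$ and $p=m+\sqrt P z$. Put $\mu=\mathbb E\tanh p$, $q=\mathbb E\tanh^2p$ and $T=1-q$. The fixed points of the Bayesian SE of [3] solve

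$$
\chi(\kappa-\alpha_uT)=1,\qquad \lambda_0m=\chi(\eta+\alpha_u\mu),\qquad P=\lambda_0m^2+\chi^2(a+\alpha_uq). \tag{3}
$$

The order parameters of [3] are $k=\lambda_0m$ and $v=P-\lambda_0m^2$. Their stability condition is

$$
\alpha_u\chi^2\,\mathbb E\,\mathrm{sech}^4p<1. \tag{4}
$$

The replica symmetric free energy is

$$
\varphi=\alpha_u\mathbb E\log\cosh p+\eta m+\frac{(\alpha_u+a)\chi-\kappa(P+\chi)}2+\frac12\Big(1+\log\chi+\frac{P-\lambda_0m^2}{\chi}\Big). \tag{5}
$$

Direct differentiation shows that (5) is stationary in $(m,P,\chi)$ at solutions of (3).

### 3.3 Hidden labels and overlap identities

Set $A=G+\mathbf 1w_0^\top/N$ and $b=\eta w_0+\sqrt a\,g$. The posterior is the $w$-marginal of the measure on $\{\pm1\}^{M_u}\times\mathbb R^N$ with exponent

$$
s^\top Aw+b\cdot w-\kappa|w|^2/2 .
$$

For replicas $(s^l,w^l)$, write

$$
m_l=m(w^l),\qquad S_l=\frac{\mathbf 1\cdot s^l}N,\qquad P_{ll'}=\frac{w^l\cdot w^{l'}}N,\qquad R_{ll'}=\frac{s^l\cdot s^{l'}}N .
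$$

Integrate by parts in $w^1$ against each of the vectors $w_0$, $w^1$ and $fw^2$, where $f\in\{1,P_{12}\}$. Then apply Gaussian integration by parts in $G$ and $g$. Up to $o(1)$ errors,

$$
\kappa\,\mathbb E\langle m_1\rangle=\mathbb E\big\langle \alpha_um_1-R_{12}m_2+(S_1+\eta)/\lambda_0\big\rangle, \tag{6}
$$

$$
\kappa\,\mathbb E\langle P_{11}\rangle=1+\mathbb E\big\langle \alpha_uP_{11}-R_{12}P_{12}+(S_1+\eta)m_1+a(P_{11}-P_{12})\big\rangle, \tag{7}
$$

$$
\kappa\,\mathbb E\langle fP_{12}\rangle=\mathbb E\big\langle f\,[\alpha_uP_{12}+R_{12}P_{22}-2R_{13}P_{23}+(S_1+\eta)m_2+a(P_{12}+P_{22}-2P_{23})]\big\rangle. \tag{8}
$$

The moment bounds needed here are proved in app. A.2.

## 4 Theoretical results

### 4.1 The replica symmetric region

**Theorem 1.** *Let $\lambda,\alpha_l,\alpha_u>0$, and suppose that*

$$
\lambda+\alpha_l>\lambda_0\qquad\text{or}\qquad\lambda+\alpha_l+\alpha_u>\lambda_0(1+\lambda_0). \tag{9}
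$$

*Then (3), with the values (2), has exactly one solution with $m>0$. This solution satisfies (4), and the following hold as $N\to\infty$.*

*(a) $N^{-1}\log Z\to\varphi$ in probability.*

*(b) In $L^2$ under $\mathbb E\langle\cdot\rangle$,*

$$
m_1\to m,\qquad P_{12}\to P,\qquad P_{11}\to P+\chi .
$$

*(c) The posterior mean $\hat w=\langle w\rangle$ satisfies $|\hat w-w_0|^2/N\to P-2m+1/\lambda_0$ in probability. The error rate of the classifier $\operatorname{sign}(\hat w\cdot x)$ converges in probability to $\Pr(z>m/\sqrt P)$.*

*If $\alpha_l=0$ and (9) holds with $\ge$ in place of $>$, then (a) holds with $\varphi$ replaced by its limit as $\alpha_l\downarrow0$.*

The region extends far beyond log-concavity. The Hessian of $H$ at the origin is $A^\top A-\kappa I$, which has a positive eigenvalue with high probability whenever $\lambda+\alpha_l<1+2\sqrt{\alpha_u}$.

The next result shows that the constant $\lambda_0$ is optimal for the criterion (4).

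**Proposition 2.** *Let $0<\lambda<\lambda_0$ and $\lambda^2<\alpha_u<\lambda\lambda_0$. For all sufficiently small $\alpha_l\ge0$, every solution of (3) violates (4).*

*Proof.* Take $\alpha_l=0$ first. Since $\chi\le1/\lambda$ and $|\mu|\le|m|$, the second equation of (3) forces $m=0$.

If $P=0$, then $\alpha_u\chi^2=\alpha_u/\lambda^2>1$. If $P>0$, the strict Gaussian Poincaré inequality gives

$$
P=\alpha_u\chi^2\,\mathbb E\tanh^2(\sqrt Pz)<\alpha_u\chi^2P\,\mathbb E\,\mathrm{sech}^4(\sqrt Pz).
$$

In both cases the left side of (4) exceeds 1. Solutions of (3) remain bounded as $\alpha_l\downarrow0$, so compactness gives the claim for small $\alpha_l$. ∎

### 4.2 The response to the signal

The first lemma is algebraic. It does not assume that $\mu$ and $T$ have the replica symmetric form of sec. 3.2.

**Lemma 3.** *Let $(\eta,a,\kappa)\in\mathcal O$. Suppose that $m\ge0$ and $T\in[0,1]$, that $mT\le\mu$, and that the first two equations of (3) hold. Then*

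$$
m>0,\qquad \alpha_u\chi T<\lambda_0,\qquad \alpha_u\chi^2T<1 .
$$

*Proof.* We have $\chi>0$ and $\mu\ge0$, so $m>0$. Hence

$$
\alpha_u\chi T\le\alpha_u\chi\mu/m<\lambda_0 .
$$

The first equation of (3) now gives both $\chi\le1/(\kappa-\alpha_u)$ and $\kappa\chi=1+\alpha_u\chi T<1+\lambda_0$. Either alternative in the definition of $\mathcal O$ therefore implies $\lambda_0\chi<1$. Multiplying $\alpha_u\chi T<\lambda_0$ by $\chi$ completes the proof. ∎

We next verify the hypothesis $mT\le\mu$ for an arbitrary RSB hierarchy. Let $\zeta$ be a finitely supported probability measure on $[0,D]$, and put $\zeta_t=\zeta([0,t])$. With primes denoting $x$-derivatives, define $\Phi$ and $X$ by

$$
\partial_t\Phi+\tfrac12\big(\Phi''+\zeta_t\Phi'^2\big)=0,\qquad\Phi(D,x)=\log\cosh x,
$$

$$
dX_t=\zeta_t\Phi'(t,X_t)\,dt+dB_t,\qquad X_0=m\ge0,
$$

where $B$ is a Brownian motion. Put

$$
\mu=\Phi'(0,m),\qquad q(t)=\mathbb E\,\Phi'(t,X_t)^2,\qquad T=1-\int q\,d\zeta. \tag{10}
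$$

When $\zeta=\delta_P$, the numbers $\mu$, $q(P)$ and $T$ are those of sec. 3.2.

**Lemma 4.** *The function $q$ is nondecreasing and $T$-Lipschitz, and $mT\le\mu$.*

*Proof.* The $x$-derivatives of $\Phi$ are bounded, and $0\le\Phi''\le1$; see [15]. Along $X$, Itô's formula gives

$$
d\Phi'=\Phi''dB,\qquad d\Phi''=-\zeta_t\Phi''^2dt+\Phi'''dB .
$$

Consequently,

$$
0\le\dot q(t)=\mathbb E\,\Phi''(t,X_t)^2\le\mathbb E\,\Phi''(t,X_t)\le\Phi''(0,m).
$$

Since $\Phi''=1-\Phi'^2$ at time $D$, we also have

$$
\Phi''(0,m)=1-q(D)+\int_0^D\zeta_t\,\dot q(t)\,dt=T .
$$

This proves the first claim.

The function $Y=\Phi'''$ is odd in $x$ and solves

$$
\partial_tY+\tfrac12Y''+\zeta_t\Phi'Y'+3\zeta_t\Phi''Y=0 .
$$

It vanishes at $x=0$, and $Y(D,x)\le0$ for $x\ge0$. The Feynman–Kac formula for $X$ stopped at zero gives $Y\le0$ on $x\ge0$.

Thus $\Phi'(0,\cdot)$ is concave on $[0,\infty)$ and vanishes at zero. It follows that $mT=m\Phi''(0,m)\le\Phi'(0,m)=\mu$. ∎

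### 4.3 Absence of replica symmetry breaking

Appendix A.2 adds to $H$ a random perturbation, indexed by parameters $\vartheta$, which changes $\varphi_N$ by $o(1)$ and preserves (6)–(8). It also defines *regular* parameter sequences, along which $m_1$ and $P_{11}$ concentrate and the GG identities hold.

Appendix A.3 shows that every regular sequence has a subsequence along which the following hold.

1. $m_1\to m\ge0$ and $P_{11}\to D$, where $m$ and $D$ are constants.
2. The array $(P_{ll'})$ converges in law to a nonnegative ultrametric array. If $\zeta$ is the law of $P_{12}$, the conditional law of $P_{13}$ given $P_{12}$ is $(\delta_{P_{12}}+\zeta)/2$.
3. In (6)–(8), $S_1$ may be replaced by a constant $\alpha_u\mu$, and $R_{ll'}$ by $r(P_{ll'})$ with $r=\alpha_uq(\cdot)$. With $T=1-\int q\,d\zeta$, the conclusions of Lemma 4 hold. If $\zeta$ is a point mass, then $\mu$ and $T$ are those of sec. 3.2.

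**Proposition 5.** *If the limiting parameters lie in $\mathcal O$, then $\zeta=\delta_P$ for some $P$. Moreover, $(m,P,D-P)$ solves (3), and $m>0$.*

*Proof.* Write

$$
\bar P=\int t\,d\zeta(t),\qquad \bar r=\int r\,d\zeta=\alpha_u(1-T),\qquad \chi=D-\bar P,
$$

and put $c=(\alpha_u\mu+\eta)m+a\chi$. Define the nondecreasing function

$$
J(t)=\int_{t'<t}\big(r(t)-r(t')\big)(t-t')\,d\zeta(t').
$$

By ultrametricity, the product $(r(P_{13})-r(P_{12}))(P_{23}-P_{12})$ vanishes unless $P_{13}=P_{23}<P_{12}$. By property 2, its conditional mean given $P_{12}=t$ is $J(t)/2$. Expanding the product gives

$$
2\,\mathbb E\big[r(P_{13})P_{23}\mid P_{12}=t\big]=r(t)\bar P+t\bar r+J(t).
$$

Hence (7) and (8) become

$$
\kappa D=1+\alpha_uD-\int t\,r(t)\,d\zeta+c, \tag{11}
$$

$$
\int f(t)\big[(\kappa-\alpha_uT)t-\chi r(t)+J(t)-c\big]d\zeta(t)=0,\qquad f(t)\in\{1,t\}. \tag{12}
$$

We have $\int J\,d\zeta=\operatorname{Cov}_\zeta(r,t)$. Subtracting (12) with $f=1$ from (11) therefore gives $\chi(\kappa-\alpha_uT)=1$. Equation (6) then gives $\lambda_0m=\chi(\eta+\alpha_u\mu)$. By Lemma 3, $m>0$ and $\alpha_u\chi^2T<1$.

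Now take $f(t)=t-\bar P$ in (12). Since $J$ is nondecreasing and $r$ is $\alpha_uT$-Lipschitz,

$$
\operatorname{Var}_\zeta(t)=\chi^2\operatorname{Cov}_\zeta(r,t)-\chi\operatorname{Cov}_\zeta(J,t)\le\alpha_u\chi^2T\,\operatorname{Var}_\zeta(t).
$$

The variance must vanish. With $\zeta=\delta_P$, equation (12) for $f=1$ is the third equation of (3). ∎

### 4.4 The free energy

By Lemma 6 in app. A.1, (3) has a unique solution with $m>0$ at each point of $\mathcal O$. This solution is smooth in the parameters and satisfies (4). Since (5) is stationary,

$$
\partial_\eta\varphi=m,\qquad\partial_a\varphi=\chi/2,\qquad\partial_\kappa\varphi=-(P+\chi)/2. \tag{13}
$$

Fix $a$ and a compact rectangle of values $(\eta,\kappa)$ inside $\mathcal O$. By Proposition 5 and uniqueness, $\mathbb E\langle P_{11}\rangle-(P+\chi)\to0$ along every regular sequence.

The regularity error tends to zero on average over $(\eta,\kappa,\vartheta)$, and $\mathbb E\langle P_{11}\rangle$ is bounded. So the average of $|\mathbb E\langle P_{11}\rangle-(P+\chi)|$ also tends to zero.

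The $\kappa$-derivative of the perturbed free energy is $-\mathbb E\langle P_{11}\rangle/2$. Integrate in $\kappa$ and remove the perturbation. Then shrink the $\eta$-interval, using that $\varphi_N$ is locally Lipschitz uniformly in $N$. For $\kappa'>\kappa$ we obtain

$$
\varphi_N(\eta,a,\kappa)-\varphi_N(\eta,a,\kappa')\longrightarrow\varphi(\eta,a,\kappa)-\varphi(\eta,a,\kappa').
$$

It remains to send $\kappa'\to\infty$, which keeps the parameters in $\mathcal O$. In this limit $\chi\sim1/\kappa'$, $m=O(1/\kappa')$ and $P=O(1/\kappa'^2)$. Hence $\varphi+\frac12\log\kappa'\to0$.

Likewise, $\varphi_N+\frac12\log\kappa'\to0$ uniformly in $N$. Indeed, Jensen's inequality under $\mathcal N(0,I_N/\kappa')$ shows that this quantity is nonnegative. With $L$ as in app. A.2, the bound

$$
H+\tfrac{\kappa'}2|w|^2\le L\sqrt N|w|\le\tfrac{\sqrt{\kappa'}}2|w|^2+\tfrac{NL^2}{2\sqrt{\kappa'}}
$$

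shows that it is $O(\kappa'^{-1/2})$.

Thus $\varphi_N\to\varphi$ locally uniformly on $\mathcal O$. Since $\operatorname{Var}\log Z=O(N)$, part (a) of Theorem 1 follows. The statement for $\alpha_l=0$ follows from the uniform Lipschitz continuity of $\varphi_N$ in $(\eta,\sqrt a,\kappa)$.

### 4.5 Overlaps of the unperturbed posterior

From now on there is no perturbation. The function $\log Z$ is convex in each of $\eta$, $\sqrt a$ and $\kappa$, and its normalized limit is differentiable. Chernoff's bound, (13) and the moment estimates therefore give

$$
m_1\to m,\qquad P_{11}\to D:=P+\chi,\qquad g\cdot w^1/N\to\sqrt a\,\chi
$$

in every $L^k$.

Apply Gaussian integration by parts to the last limit. This gives $\mathbb E\langle P_{12}\rangle\to P$. It also gives, for any polynomial $f$ in the overlaps of $n$ replicas,

$$
n\,\mathbb E\langle fP_{1,n+1}\rangle=P\,\mathbb E\langle f\rangle+\sum_{l=2}^n\mathbb E\langle fP_{1l}\rangle+o(1). \tag{14}
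$$

Pass to a subsequence along which $\mathbb E\langle R_{12}\rangle\to\bar r$, $\mathbb E\langle S_1\rangle\to\bar S$ and $\mathbb E\langle R_{12}P_{12}\rangle\to Y$. By (14), $2\,\mathbb E\langle R_{12}P_{13}\rangle\to\bar rP+Y$. With $c=(\bar S+\eta)m+a\chi$, equations (7) and (8) read

$$
\kappa D=1+\alpha_uD-Y+c,\qquad \kappa P=\alpha_uP+\bar r\chi-Y+c .
$$

Their difference is $\chi(\kappa-\alpha_u+\bar r)=1$, so $\bar r=\alpha_uq$. Next, (6) gives $\bar S=\alpha_u\mu$. The second equation above and (3) then give $Y=\bar rP$.

By (14) with $n=2$ and $n=3$, both $\mathbb E\langle R_{12}P_{13}\rangle$ and $\mathbb E\langle R_{12}P_{34}\rangle$ converge to $\bar rP$. Therefore the posterior cross-covariance satisfies

$$
N^{-2}\,\mathbb E\|\operatorname{Cov}(s,w)\|_F^2=\mathbb E\langle R_{12}P_{12}-2R_{12}P_{13}+R_{12}P_{34}\rangle\to0 .
$$

Given $s$, the vector $w$ has law $\mathcal N\big((A^\top s+b)/\kappa,\ I/\kappa\big)$. Hence

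$$
\kappa\operatorname{Cov}(w)=A^\top\operatorname{Cov}(s,w)+I .
$$

Since $\|A\|$ is bounded with high probability, uniform integrability gives

$$
N^{-2}\,\mathbb E\|\operatorname{Cov}(w)\|_F^2=\mathbb E\langle P_{12}^2-2P_{12}P_{13}+P_{12}P_{34}\rangle\to0. \tag{15}
$$

Let $V=\mathbb E\langle(P_{12}-P)^2\rangle$. By (14),

$$
\mathbb E\langle P_{12}P_{13}\rangle=P^2+V/2+o(1),\qquad \mathbb E\langle P_{12}P_{34}\rangle=P^2+V/3+o(1).
$$

So (15) says that $V/3\to0$, which proves (b).

Finally, $\hat w\cdot w_0/N=\langle m_1\rangle$ and $|\hat w|^2/N=\langle P_{12}\rangle$. These two quantities determine both errors in (c). This completes the proof of Theorem 1. ∎

## 5 Conclusion

The mismatched posterior is replica symmetric once regularization and labels together exceed the true prior precision. It is also replica symmetric for every assumed precision once the data are plentiful enough. In these regions, the SE predictions of [3] are the exact errors of the posterior mean. The reason is that a positive overlap with the signal bounds the response of the hidden labels, and this same response bounds the growth of overlap fluctuations at every level of an RSB hierarchy.

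Several questions remain open. Our theorem treats balanced classes, and at $\alpha_l=0$ it gives only the free energy. Proposition 2 establishes the instability of the SE fixed points, which is weaker than proving RSB of the posterior. We have not shown that the AMP iterates converge to the posterior mean. Finally, inside the bounded set excluded by (9), it is unknown whether (4) is the exact phase boundary.

## A Appendix

### A.1 Uniqueness of the fixed point

**Lemma 6.** *On $\mathcal O$, equation (3) has exactly one solution with $m>0$. It is smooth in $(\eta,a,\kappa)$ and satisfies (4).*

*Proof.* Let $F=\tanh p$, with primes denoting derivatives in $p$. Put

$$
u=\mathbb E[FF'],\qquad d=\mathbb E[F'^2+FF''].
$$

Then $\partial_m\mu=T$, $\partial_P\mu=-u$, $\partial_mq=2u$ and $\partial_Pq=d$.

An odd function that is positive on $(0,\infty)$ has positive mean under $\mathcal N(m,P)$ when $m>0$. Thus $u>0$ and $\partial_m^2\mu=-2u<0$, so $mT\le\mu$. Lemma 3 applies to every solution with $m>0$, and it gives (4) because $\mathbb E\,\mathrm{sech}^4p\le T$.

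Put $\Lambda=\kappa-\alpha_u$. After eliminating $\chi=1/(\Lambda+\alpha_uq)$, the equations are $E_1=E_2=0$, where

$$
E_1=\lambda_0m(\Lambda+\alpha_uq)-\eta-\alpha_u\mu,\qquad E_2=(P-\lambda_0m^2)(\Lambda+\alpha_uq)^2-a-\alpha_uq .
$$

For fixed $P$, the ratio $E_1/m$ has positive derivative in $m>0$, and it increases from $-\infty$ to a positive value. So $E_1=0$ defines a smooth bounded curve $m(P)>0$, along which $\partial_mE_1>0$.

On this curve, $E_2<0$ at $P=0$ and $E_2\to\infty$ as $P\to\infty$. It suffices to show that the Jacobian determinant of $(E_1,E_2)$ is positive at every solution. Then $E_2$ crosses zero upward at each of its zeros, so it has only one, and smoothness follows from the implicit function theorem.

At a solution, put

$$
\Gamma=\alpha_u\chi T/\lambda_0<1,\qquad W=\alpha_u\chi um>0,\qquad \theta=\chi(a+\alpha_uq),\qquad\tau=2\theta-1 .
$$

Since $0<a<\Lambda$, we have $0<\theta<1$. Since $P=\lambda_0m^2+\chi\theta$, we have $\lambda_0m^2<P$ and $\chi\tau<P$.

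Multiply the two rows of the Jacobian by $\chi/\lambda_0$ and $\chi^2$. The result is

$$
\begin{pmatrix}1-\Gamma+2W&\alpha_u\chi(md+u/\lambda_0)\\-2\lambda_0m+2\alpha_u\chi^2u\tau&1+\alpha_u\chi^2d\tau\end{pmatrix},
$$

with determinant

$$
(1-\Gamma)(1+\alpha_u\chi^2d\tau)+4W+2\alpha_u\chi\lambda_0m^2d-2\alpha_u^2\chi^3u^2\tau/\lambda_0 .
$$

Stein's lemma gives

$$
mu+Pd=\mathbb E[pFF']>0,\qquad mT-2Pu=\mathbb E[pF']>0 .
$$

Also $d\le T$. We use these inequalities to bound the first, third and fourth terms.

- If $d\ge0$, then $1+\alpha_u\chi^2d\tau\ge1-\alpha_u\chi^2T>0$. If $d<0$, then $d>-mu/P$ and $\chi\tau<P$ give $\alpha_u\chi^2d\tau>-W$. In both cases the first term exceeds $-(1-\Gamma)W$.
- The third term exceeds $-2W\lambda_0m^2/P>-2W$.
- By $u<mT/(2P)$ and $\chi\tau<P$, the last term exceeds $-\Gamma W$.

The determinant is therefore larger than $W>0$. ∎

### A.2 Perturbation and moment bounds

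Let $e(w)=(w,\sqrt N)/\sqrt{|w|^2+N}$, a unit vector in $\mathbb R^{N+1}$. We add $N^{1/3}h$ to $H$, where

$$
h(w)=\sum_{j\ge1}2^{-j}\vartheta_j\,W_j\cdot e(w)^{\otimes j},\qquad\vartheta_j\in[1,2].
$$

The $W_j$ are independent standard Gaussian tensors of order $j$.

**Size of the perturbation.** The injective norm of $W_j$ has mean at most $j\sqrt{N+1}$, and it is a 1-Lipschitz function of the entries. Hence $|h|\le K$ and $|\nabla h|\le K/\sqrt N$, where $\mathbb EK=O(\sqrt N)$ and $K$ has Gaussian fluctuations of order one. The perturbation therefore changes $\varphi_N$ by $O(N^{-1/6})$.

**Moments.** With $L=(\sqrt{M_u}\|A\|+|b|)/\sqrt N$, we have

$$
\big|H+\tfrac\kappa2|w|^2\big|\le L\sqrt N|w|\le\tfrac\kappa8|w|^2+2NL^2/\kappa .
$$

It follows that

$$
\langle e^{\kappa|w|^2/4}\rangle\le\exp\big(CN(1+L^2)+2N^{1/3}K\big).
$$

The variable $L$ has bounded mean and Gaussian fluctuations of order $N^{-1/2}$. Jensen's inequality now gives, for each fixed $t$,

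$$
\limsup_N\,\mathbb E\langle e^{tP_{11}}\rangle<\infty, \tag{16}
$$

locally uniformly in the parameters. This holds with or without the perturbation, and also with one row of $G$ deleted.

By (16), the gradient of the perturbation contributes $O(N^{-1/6})$ to (6)–(8). The Gaussian Poincaré inequality gives $\operatorname{Var}\log Z=O(N)$.

**Regular sequences.** Let $\langle\cdot\rangle_c$ be the perturbed measure with the last row of $G$ deleted. Put $Q_{ll'}=e(w^l)\cdot e(w^{l'})$.

We use the perturbation theorem of [14, sec. 3.2]. It applies to overlaps of unit vectors when the perturbation strength diverges and its square dominates the fluctuations of $\log Z$. Here these two scales are $N^{2/3}$ and $N^{1/2}$. The theorem states that, for $n\ge2$, $j\ge1$ and any monomial $f$ in $(Q_{ll'})_{l,l'\le n}$,

$$
\Big|\,n\,\mathbb E\langle fQ_{1,n+1}^j\rangle_c-\mathbb E\langle f\rangle_c\,\mathbb E\langle Q_{12}^j\rangle_c-\sum_{l=2}^n\mathbb E\langle fQ_{1l}^j\rangle_c\Big| \tag{17}
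$$

tends to zero on average over independent uniform $\vartheta_j\in[1,2]$.

The mean absolute deviations of $m_1$ and $P_{11}$ under $\mathbb E\langle\cdot\rangle_c$ also tend to zero, on average over a rectangle of values $(\eta,\kappa)$. Indeed, their thermal variances are second derivatives of the free energy divided by $N$, so they integrate to $O(1/N)$. Convexity bounds the integrated fluctuations of $\langle m_1\rangle_c$ and $\langle P_{11}\rangle_c$ by $O(\delta+N^{-1/2}/\delta)$ for every small $\delta>0$.

Define the *regularity error* as the sum of these two deviations and a summable weighted series of the countably many quantities (17), each truncated at 1. Its average over $(\eta,\kappa,\vartheta)$ tends to zero. A sequence $(\eta_N,\kappa_N,\vartheta_N)$, possibly defined along a subsequence of $N$, is *regular* if this error tends to zero.

### A.3 The cavity computation

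We prove properties 1–3 of sec. 4.3.

**The limit of the cavity measure.** Along a subsequence of a regular sequence, $m_1\to m$ and $P_{11}\to D$ under $\mathbb E\langle\cdot\rangle_c$, and the array $(P_{ll'})$ converges in law.

The expected free energy is convex in $\eta$. It is also even in $\eta$, as one sees from $(w,g)\mapsto(-w,-g)$ and the invariance of the law of $h$. Since $\eta>0$, we obtain $m\ge0$.

In the limit, $Q_{ll'}=(1+P_{ll'})/(1+D)$. So (17) gives the GG identities for the limiting array $(P_{ll'})$.

By [14, ch. 2], a bounded exchangeable positive semidefinite array satisfying these identities is nonnegative and ultrametric. Its off-diagonal law is determined by the law $\zeta$ of $P_{12}$. It is the limit in law of the arrays sampled from finite Ruelle cascades whose overlap laws $\zeta^{(j)}$ converge to $\zeta$. We take each $\zeta^{(j)}$ supported in $[0,D]$ and set the diagonal to $D$.

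**Restoring the last row.** Put $U_l=G_{M_u}\cdot w^l+m_l$. Given the cavity replicas, these variables are Gaussian with means $m_l$ and covariances $P_{ll'}$. For a polynomial $f$ in the $m_l$ and $P_{ll'}$ of $n$ replicas, and for $I\subset\{1,\dots,n\}$,

$$
\mathbb E\Big\langle f\prod_{l\in I}s^l_{M_u}\Big\rangle=\mathbb E\,\frac{\big\langle f\prod_{l\in I}\sinh U_l\prod_{l\notin I}\cosh U_l\big\rangle_c}{\langle\cosh U_1\rangle_c^{\,n}}. \tag{18}
$$

The denominator is at least 1. Replace $\langle\cosh U_1\rangle_c$ by an empirical mean over $n'$ further replicas. By (16), this changes (18) by $O(n'^{-1/2})$, uniformly in $N$.

After integrating over the last row, the new expression is the mean of a continuous, uniformly integrable function of finitely many overlaps. The same approximation applies to the cascades. Hence the limit of (18) equals the limit, as $j\to\infty$, of its value on the $j$-th cascade with $m_l=m$.

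**Evaluation on a cascade.** We use the Bolthausen–Sznitman invariance [18]; see [14, ch. 4] and [19] for the form needed here. It states that tilting a cascade by $\cosh U$ leaves the law of the overlap array unchanged. Given that array, the tilted fields are the endpoints of copies of the diffusion $X$ of sec. 4.2. Copies $l$ and $l'$ agree until time $P_{ll'}$ and then evolve independently.

The process $\Phi'(t,X_t)$ is a martingale ending at $\tanh X_D$. On the $j$-th cascade, (18) therefore equals

$$
\mathbb E f,\qquad \mu_j\,\mathbb E f,\qquad \mathbb E\big[f\,q_j(P_{ll'})\big]
$$

for $I=\emptyset$, $I=\{l\}$ and $I=\{l,l'\}$, respectively. Here $\mu_j$ and $q_j$ are defined by (10) with $\zeta^{(j)}$ in place of $\zeta$.

The functions $q_j$ are bounded and 1-Lipschitz. Along a subsequence, $\mu_j\to\mu$ and $q_j\to q$ uniformly, and the conclusions of Lemma 4 pass to the limit. If $\zeta$ is a point mass, we may take $\zeta^{(j)}=\zeta$.

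The case $I=\emptyset$ shows that the full measure has the same limiting overlaps as the cavity measure. This proves properties 1 and 2. The perturbation depends only on $w$, so the rows are exchangeable. Averaging the other two cases over rows proves property 3. ∎

## References

[1] T. Tanaka. Statistical-mechanics analysis of Gaussian labeled-unlabeled classification problems. *J. Phys.: Conf. Ser.* 473, 012001, 2013.

[2] M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *IEEE CAMSAP*, 2019.

[3] X. Gu and T. Obuchi. Analysis of high-dimensional Gaussian labeled-unlabeled mixture model via message-passing algorithm. arXiv:2411.19553, 2024.

[4] F. Pourkamali and N. Macris. Mismatched estimation of non-symmetric rank-one matrices under Gaussian noise. *IEEE ISIT*, 2022.

[5] J. Barbier, D. Panchenko and M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Inf. Inference* 11, 2022.

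[6] M. Talagrand. *Mean Field Models for Spin Glasses*, vols. I and II. Springer, 2011.

[7] Z. Fan and Y. Wu. The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings. *Probab. Theory Relat. Fields* 190, 2024.

[8] F. Camilli, P. Contucci and E. Mingione. An inference problem in a mismatched setting: a spin-glass model with Mattis interaction. *SciPost Phys.* 12, 125, 2022.

[9] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. *Commun. Math. Phys.* 406, 2025.

[10] P. Lopatto. Parisi measure of the Sherrington–Kirkpatrick model with external field. arXiv:2610.00127, 2026.

[11] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2, 2021.

[12] H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin glasses with nonconvex interactions. *Probab. Math. Phys.* 6, 2025.

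[13] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.

[14] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[15] A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Commun. Math. Phys.* 335, 2015.

[16] D. Panchenko. A question about the Parisi functional. *Electron. Commun. Probab.* 10, 2005.

[17] C. Brennecke and H.-T. Yau. The replica symmetric formula for the SK model revisited. *J. Math. Phys.* 63, 2022.

[18] E. Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. *Commun. Math. Phys.* 197, 1998.

[19] A. Auffinger and A. Jagannath. On spin distributions for generic p-spin models. *J. Stat. Phys.* 174, 2019.
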